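# Second-order random walk-based proximity measures: short proofs of the formulations and sampling guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract** A second-order random surfer chooses each step using the last two nodes visited. Wu et al. extended PageRank, personalized PageRank, linearized SimRank, and SimRank* to such surfers. They proved that each measure is given by the unique solution of a system of matrix equations, and that it reduces to its first-order version when memory has no effect. We give a short proof of this result for every finite directed graph and every decay factor in $(0,1)$. The proof uses one Markov chain whose states are the nodes and the edges together. Each second-order system consists of blocks of a single first-order equation for this chain. We also reprove the convergence and tail bounds of their Monte Carlo estimators, with the same constants, from one telescoping product and the Chernoff–Hoeffding bounds. As in the original work, the SimRank and SimRank* estimators target truncated series. Two boundary cases of their pseudocode are made explicit.

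**Keywords** Second-order random walk · Proximity measure · PageRank · SimRank · Monte Carlo method

## 1 Introduction

Many methods in graph analysis decide how close two nodes are by following a random surfer. When the surfer remembers the previous node, its position is no longer a Markov chain, and the usual equations for PageRank and SimRank do not apply. Wu et al. [1], extending the conference paper [2], found equations that replace them.

Their central result is spread over Theorems 2–7 of [1] and the accompanying degeneration statements. It says that the new equations have unique solutions, that these solutions are the intended sums over paths, and that they agree with the first-order measures when memory has no effect. We state it as Theorem 1. Their guarantees for Monte Carlo estimation, Theorems 8, 9, and 11–18 of [1], are stated as Theorem 2.

The complication in the original treatment is the first step of the walk. A surfer who has moved can be described by the last edge used, but a surfer who has not moved cannot. For two surfers, this gives a path formula with four cases [1, Lemma 3], and the SimRank* series splits into four parts [1, Eq. (37)]. Three coupled equations must then be recovered from this series. SimRank has a separate derivation, and PageRank is handled by the Perron–Frobenius theorem.

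We give the surfer who has not moved a state of its own. The first step is then like every other step. This paper contributes the following.

1. We obtain the SimRank and SimRank* systems together, by multiplying $2\times2$ block matrices. No series is split into cases or reindexed. The auxiliary matrix $\mathbf R'$ of SimRank* turns out to be an off-diagonal block.
2. We obtain existence and uniqueness for all four measures from the geometric series, and degeneration from one identity, $\mathbf{QF}=\mathbf{FP}$.
3. We replace the five separate Monte Carlo analyses of [1] by one, which needs no second-moment estimates.

No result of [1] is assumed. Besides elementary linear algebra, we use only the law of large numbers and the Chernoff–Hoeffding bounds, and these only for the Monte Carlo method.

## 2 Related work

PageRank is due to Page et al. [3] and SimRank to Jeh and Widom [4]. As in [1], we use SimRank in its linearized form [5], whose diagonal is not fixed at 1. SimRank* is due to Yu et al. [6]. The series expansions of these first-order measures are known, and our proof applies the same expansions to a larger chain.

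It is standard to view a second-order walk as a Markov chain on edges. Rosvall et al. [7] use this view for network flows, and Fasino et al. [8] use it for hitting times. Arrigo et al. [9] recover ordinary PageRank from PageRank on edges. Chains that mix states of different orders are also known. Xu et al. [10] run PageRank on such a chain and add the scores of the states that represent one node. The closest construction is the multi-order block transition matrix of Gote et al. [11]. Our matrix $\mathbf Q$ is its order-two case without the initial and terminal states. What we add is the observation that this chain yields the theorems of [1] directly.

The samplers in Sect. 6.1 are those of [1], which builds on Fogaras et al. [12] for personalized PageRank. The idea of sampling half of a meeting path backward by Bayes' rule is also taken from [1]. Our Lemma 3 is the usual time-reversal identity for Markov chains.

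We know of no proof of the second-order SimRank and SimRank* results other than that of [1,2]. Several proofs of [1] are in its electronic supplement, which we have not seen. Our comparisons refer to the lemmas, proofs, and proof outlines in its main text.

## 3 The second-order random walk

This section defines the measures, states the main theorem, and gives the two lemmas used to prove it.

### 3.1 Transition probabilities and measures

Let $G(V,E)$ be a finite directed graph with $n$ nodes and $m\ge1$ edges, and let $0<c<1$. A surfer starting at $i$ first takes the edge $(i,j)$ with probability $p_{i,j}$. After using $(i,j)$, it takes $(j,k)$ with probability $p_{i,j,k}$. We assume only that these numbers are nonnegative, with $\sum_jp_{i,j}\le1$ and $\sum_kp_{i,j,k}\le1$. With the remaining probability the surfer is lost, as happens at a node without out-edges. We call the walk *memoryless* if $p_{i,j,k}=p_{j,k}$ for all consecutive edges $(i,j)$, $(j,k)$.

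Table 1 lists the matrices of [1] that we need. Each is *substochastic*, that is, nonnegative with row sums at most 1.

**Table 1** Main symbols (unlisted entries are zero)

| Matrix | Size | Entries |
|---|---|---|
| $\mathbf H$ | $n\times m$ | $\mathbf H_{i,(i,j)}=p_{i,j}$ |
| $\mathbf M$ | $m\times m$ | $\mathbf M_{(i,j),(j,k)}=p_{i,j,k}$ |
| $\mathbf E$ | $m\times n$ | $\mathbf E_{(i,j),j}=1$ |
| $\mathbf P=\mathbf{HE}$ | $n\times n$ | $\mathbf P_{i,j}=p_{i,j}$ |

A path $z_0\to\cdots\to z_t$, in which nodes may repeat, has probability $p_{z_0,z_1}\prod_{h=1}^{t-1}p_{z_{h-1},z_h,z_{h+1}}$, read as 1 when $t=0$. Let $[\mathbf W_t]_{i,k}$ be the total probability of the paths of length $t$ from $i$ to $k$.

A *meeting path* between $i$ and $j$ is a pair of paths from $i$ and $j$ with the same last node. Its probability is the product of theirs. Summing over the last node, those with lengths $a$ and $b$ have total probability $[\mathbf W_a\mathbf W_b^\top]_{i,j}$. This quantity is written $\mathbb M[\Phi^{a,a+b}_{i,j}]$ in [1]. The path sums for PageRank, SimRank, and SimRank* [1, Eqs. (39), (19), (28)] are therefore

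$$\mathbf r=(1-c)\sum_{t\ge0}c^t\,\mathbf W_t^\top\mathbf v,\tag{1}$$

$$\mathbf R=(1-c)\sum_{t\ge0}c^t\,\mathbf W_t\mathbf W_t^\top,\tag{2}$$

$$\mathbf R=(1-c)\sum_{t\ge0}\frac{c^t}{2^t}\sum_{a=0}^t\binom ta\mathbf W_a\mathbf W_{t-a}^\top.\tag{3}$$

Here $\mathbf v$ is a probability vector. It is uniform for PageRank (PR) and concentrated at a query node $q$ for personalized PageRank (PP). We abbreviate SimRank by SR and SimRank* by SS.

The entries of $\mathbf W_t^\top\mathbf v$ and $\mathbf W_a\mathbf W_b^\top$ are probabilities. Hence the series converge, and dropping the terms with $t>\eta$ lowers each entry by at most $c^{\eta+1}$.

### 3.2 Matrix form

**Table 2** Recursive equations from [1]

| | First order | Second order |
|---|---|---|
| PR, PP | $\mathbf r=c\mathbf P^\top\mathbf r+(1-c)\mathbf v$ | $\mathbf s=c\mathbf M^\top\mathbf s+(1-c)\mathbf H^\top\mathbf v$ |
| | | $\mathbf r=c\mathbf E^\top\mathbf s+(1-c)\mathbf v$ |
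| SR | $\mathbf R=c\mathbf{PRP}^\top+(1-c)\mathbf I$ | $\mathbf S=c\mathbf{MSM}^\top+(1-c)\mathbf{EE}^\top$ |
| | | $\mathbf R=c\mathbf{HSH}^\top+(1-c)\mathbf I$ |
| SS | $\mathbf R=\frac c2(\mathbf{PR}+\mathbf{RP}^\top)+(1-c)\mathbf I$ | $\mathbf S=\frac c2(\mathbf{MS}+\mathbf{SM}^\top)+(1-c)\mathbf{EE}^\top$ |
| | | $\mathbf R'=\frac c2(\mathbf{MR}'+\mathbf{SH}^\top)+(1-c)\mathbf E$ |
| | | $\mathbf R=\frac c2(\mathbf{HR}'+(\mathbf R')^\top\mathbf H^\top)+(1-c)\mathbf I$ |

**Theorem 1** (Wu et al. [1]) *In the setting of Sect. 3.1, the following hold for each measure.*

*(a) The second-order system in Table 2 has exactly one solution. Its component $\mathbf r$ or $\mathbf R$ is the corresponding series (1), (2), or (3). For PR and PP, $\mathbf s$ is a probability vector if all rows of $\mathbf H$ and $\mathbf M$ sum to 1.*

*(b) If the walk is memoryless, this $\mathbf r$ or $\mathbf R$ is the unique solution of the first-order equation.*

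The proof is given in Sects. 4 and 5.

### 3.3 A chain on nodes and edges as the basic tool

Take the disjoint union of $V$ and $E$ as the state space, with the nodes listed first, and put

$$\mathbf Q=\begin{pmatrix}\mathbf 0&\mathbf H\\ \mathbf 0&\mathbf M\end{pmatrix},\qquad \mathbf F=\begin{pmatrix}\mathbf I\\ \mathbf E\end{pmatrix}.$$

The substochastic matrix $\mathbf Q$ moves the surfer, and $\mathbf F$ reports the node at which it stands.

**Lemma 1** *For every $t\ge0$, the top block of $\mathbf Q^t\mathbf F$ is $\mathbf W_t$. If the walk is memoryless, then $\mathbf W_t=\mathbf P^t$.*

*Proof* Paths $z_0\to\cdots\to z_t$ correspond to trajectories $z_0,(z_0,z_1),\dots,(z_{t-1},z_t)$ of $\mathbf Q$ with the same probability, and $\mathbf F$ sends the last state to $z_t$. This proves the first claim.

If the walk is memoryless, row $(i,j)$ of $\mathbf M$ is row $j$ of $\mathbf H$, so $\mathbf M=\mathbf{EH}$. Thus

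$$\mathbf{QF}=\begin{pmatrix}\mathbf{HE}\\ \mathbf{EHE}\end{pmatrix}=\mathbf{FP}.$$

It follows that $\mathbf Q^t\mathbf F=\mathbf{FP}^t$, whose top block is $\mathbf P^t$. □

**Lemma 2** (Geometric series) *Let $L$ be a linear map of a finite-dimensional normed space to itself that does not increase the norm. For every $C$, the equation $Z=cL(Z)+C$ has the unique solution $Z=\sum_{t\ge0}c^tL^t(C)$.*

*Proof* The series converges absolutely and satisfies the equation. The difference $\Delta$ of two solutions satisfies $\|\Delta\|\le c\|\Delta\|$, so it is zero. □

Let $\mathbf A$ be a square substochastic matrix. Lemma 2 applies to $\mathbf x\mapsto\mathbf A^\top\mathbf x$ with the $\ell_1$ norm. With the largest absolute entry as the norm, it applies to $\mathbf Z\mapsto\mathbf{AZ}$ and $\mathbf Z\mapsto\mathbf{ZA}^\top$, and hence to their composition and their average.

## 4 The second-order PageRank

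*Proof of Theorem 1 for PR and PP* Consider the first-order equation for $\mathbf Q$ in which all jumps land on node states:

$$\mathbf x=c\mathbf Q^\top\mathbf x+(1-c)\begin{pmatrix}\mathbf v\\ \mathbf 0\end{pmatrix}.$$

Write the bottom block of $\mathbf x$ as $c\mathbf s$. The top block of the equation fixes the top block of $\mathbf x$ as $(1-c)\mathbf v$. The bottom block, divided by $c$, is then the equation for $\mathbf s$ in Table 2. The equation for $\mathbf r$ reads $\mathbf r=\mathbf F^\top\mathbf x$. By Lemmas 2 and 1, the system has a unique solution, and

$$\mathbf r=(1-c)\sum_{t\ge0}c^t(\mathbf Q^t\mathbf F)^\top\begin{pmatrix}\mathbf v\\ \mathbf 0\end{pmatrix}=(1-c)\sum_{t\ge0}c^t\mathbf W_t^\top\mathbf v.$$

The series for $\mathbf x$ shows that $\mathbf s\ge\mathbf 0$. If all rows of $\mathbf H$ and $\mathbf M$ sum to 1, then $\mathbf 1^\top\mathbf s=c\mathbf 1^\top\mathbf s+1-c$, so $\mathbf 1^\top\mathbf s=1$.

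For a memoryless walk, $\mathbf W_t=\mathbf P^t$. Then (1) is the unique solution of the first-order equation by Lemma 2. □

Since (1) is linear in $\mathbf v$, PageRank is the average of the $n$ personalized vectors. This is Theorem 10 of [1].

## 5 The second-order SimRank and SimRank*

*Proof of Theorem 1 for SR and SS* Let $L(\mathbf Z)=\mathbf{QZQ}^\top$ for SR, and $L(\mathbf Z)=\frac12(\mathbf{QZ}+\mathbf{ZQ}^\top)$ for SS. By Lemma 2, the equation

$$\mathbf Z=cL(\mathbf Z)+(1-c)\mathbf{FF}^\top\tag{4}$$

has the unique solution $\mathbf Z=(1-c)\sum_tc^tL^t(\mathbf{FF}^\top)$. Left and right multiplication commute, so $L^t(\mathbf{FF}^\top)$ equals, respectively,

$$(\mathbf Q^t\mathbf F)(\mathbf Q^t\mathbf F)^\top\qquad\text{or}\qquad\frac1{2^t}\sum_{a=0}^t\binom ta(\mathbf Q^a\mathbf F)(\mathbf Q^{t-a}\mathbf F)^\top.\tag{5}$$

Hence $\mathbf Z$ is symmetric, and by Lemma 1 its upper left block is the series $\mathbf R$ in (2) or (3). Name the other blocks and multiply:

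$$\mathbf Z=\begin{pmatrix}\mathbf R&(\mathbf R')^\top\\ \mathbf R'&\mathbf S\end{pmatrix},\qquad \mathbf{FF}^\top=\begin{pmatrix}\mathbf I&\mathbf E^\top\\ \mathbf E&\mathbf{EE}^\top\end{pmatrix},$$

$$\mathbf{QZ}=(\mathbf{ZQ}^\top)^\top=\begin{pmatrix}\mathbf{HR}'&\mathbf{HS}\\ \mathbf{MR}'&\mathbf{MS}\end{pmatrix},\qquad \mathbf{QZQ}^\top=\begin{pmatrix}\mathbf{HSH}^\top&\mathbf{HSM}^\top\\ \mathbf{MSH}^\top&\mathbf{MSM}^\top\end{pmatrix}.$$

For SR, the two diagonal blocks of (4) are the two equations in Table 2. For SS, the diagonal blocks and the lower left block are the three equations in Table 2. Thus each system has a solution with the required $\mathbf R$.

For uniqueness, read each system from top to bottom. Lemma 2 determines $\mathbf S$. For SS, Lemma 2 with the map $\mathbf R'\mapsto\frac12\mathbf{MR}'$ then determines $\mathbf R'$. The last equation gives $\mathbf R$ explicitly.

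Finally, with $(\mathbf P,\mathbf I)$ in place of $(\mathbf Q,\mathbf F)$, Eq. (4) is the first-order equation. By (5), its unique solution is (2) or (3) with $\mathbf P^t$ in place of $\mathbf W_t$. Lemma 1 now gives (b). □

This completes the proof of Theorem 1.

## 6 Computing algorithms

We first describe the Monte Carlo algorithms of [1] in a common form, and then prove their guarantees together.

### 6.1 The Monte Carlo method

Fix a query node $q$. Let $r_i$ be entry $i$ of (1) for PP, or entry $(q,i)$ of the symmetric matrix (2) or (3). Let $\hat r_i\le r_i$ be the same series restricted to $t\le\eta$. Here $\eta$ is a given nonnegative integer for SR and SS, and $\eta=\infty$ for PP. For the first-order measures, take the walk to be memoryless.

One trial has three steps.

1. Draw $t\ge0$ with probability $(1-c)c^t$, and abandon the trial if $t>\eta$. Put $(a,b)=(t,0)$ for PP and $(a,b)=(t,t)$ for SR. For SS, draw $a$ with probability $2^{-t}\binom ta$ and put $b=t-a$.
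2. Walk $a$ steps from $q$ to a node $k$. Abandon the trial if the surfer is lost.
3. If $b=0$, return the node $z=k$ and the weight $\delta=1$. Otherwise, obtain $z$ and $\delta$ by walking backward from $k$ as described below.

The score of node $i$ is $X_i=\delta$ if the trial returns $z=i$, and $X_i=0$ otherwise. The estimate $\tilde r_i$ is the average score over $\pi$ independent trials, including the abandoned ones.

*Backward walks.* Given a square substochastic matrix $\mathbf T$ and a vector $y_0\ge0$, put $y_h=(\mathbf T^\top)^hy_0$. The sum of the entries of $y_h$ is at most that of $y_0$. From state $x$ at level $h\ge1$, the backward walk moves to state $x'$ at level $h-1$ with probability

$$y_{h-1}(x')\,\mathbf T_{x',x}\,/\,y_h(x).\tag{6}$$

These probabilities sum to 1 and lead only to states with $y_{h-1}(x')>0$. The walk ends at level 0. If it is started at a state $x$ and level $\ell$ with $y_\ell(x)=0$, the trial is abandoned.

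Let $d_k$ be the number of in-edges of $k$, and let $\kappa=\max_kd_k$. For $b\ge1$, step 3 is as follows.

- *First order* [1, Algorithms 9 and 15]. Use $\mathbf T=\mathbf P$ and $y_0=\mathbf 1$. Walk backward from $k$ at level $b$. Return the last node $z$ and $\delta=y_b(k)\le n$.
- *Second order* [1, Algorithms 12 and 17]. Use $\mathbf T=\mathbf M$ and $y_0=\mathbf 1$. Choose an in-edge $e$ of $k$ uniformly, abandoning the trial if there is none. Walk backward from $e$ at level $b-1$ to an edge $u$. Return the source node $z$ of $u$ and $\delta=d_k\mathbf H_{z,u}\,y_{b-1}(e)\le\kappa m$.

The tables $\mathbf X$ and $\mathbf Y$ of [1] store $y_h/n$ and $y_h/m$, and these normalizations cancel in all ratios. The printed Algorithms 12 and 17 need two boundary conventions, both included above. When $b=0$, their weight formula is undefined, and we use $\delta=1$. At the first backward step, their zero test on $\mathbf Y$ refers to a pair that need not be an edge, so we apply that test only after $e$ has been chosen.

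### 6.2 Convergence and concentration

**Lemma 3** *A backward walk started at state $x$ and level $\ell\ge0$ satisfies, for every state $w$,*

$$y_\ell(x)\cdot\mathbb P[\text{the walk ends at }w]=y_0(w)\,[\mathbf T^\ell]_{w,x}.$$

*Proof* The right-hand sides are nonnegative and sum over $w$ to $y_\ell(x)$. This settles the case $y_\ell(x)=0$. Otherwise, the factors (6) telescope, so a trajectory $x=x_\ell,\dots,x_0=w$ has probability

$$\frac{y_0(w)}{y_\ell(x)}\prod_{h=1}^{\ell}\mathbf T_{x_{h-1},x_h}.$$

Sum over the intermediate states. □

We use the following Chernoff–Hoeffding bounds [13, Theorem 2.3]. If $U$ is a sum of $\pi$ independent random variables with values in $[0,1]$, and $\mu=\mathbb E[U]>0$, then for every $\lambda>0$,

$$\mathbb P[U-\mu\le-\lambda]\le e^{-\lambda^2/(2\mu)},\qquad \mathbb P[U-\mu\ge\lambda]\le e^{-\lambda^2/(2\mu+2\lambda/3)},\qquad \mathbb P[|U-\mu|\ge\lambda]\le2e^{-2\lambda^2/\pi}.\tag{7}$$

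**Theorem 2** (Wu et al. [1]) *For the algorithms of Sect. 6.1, $\mathbb E[\tilde r_i]=\hat r_i$, and $\tilde r_i\to\hat r_i$ almost surely as $\pi\to\infty$. Let $\epsilon>0$. For PP,*

$$\mathbb P[|\tilde r_i-r_i|\ge\epsilon]\le2\exp(-2\pi\epsilon^2).$$

*For SR and SS,*

$$\mathbb P[\tilde r_i-\hat r_i\le-\epsilon]\le\exp\Big(\frac{-\pi\epsilon^2}{2Kr_i}\Big),\qquad \mathbb P[\tilde r_i-\hat r_i\ge\epsilon]\le\exp\Big(\frac{-\pi\epsilon^2}{2Kr_i+2K\epsilon/3}\Big),$$

*where $K=n$ in the first order and $K=\kappa m$ in the second order. When $r_i=0$, the lower tail bound is read as 0.*

*Proof* We claim that, once step 2 has reached $k$,

$$\mathbb E[X_i\mid a,b,k]=[\mathbf W_b]_{i,k}.\tag{8}$$

For $b=0$, this holds because $\mathbf W_0=\mathbf I$. For $b\ge1$ in the first order, it is Lemma 3. In the second order, the factor $d_k$ cancels the probability of choosing $e$, and Lemma 3 gives

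$$\mathbb E[X_i\mid a,b,k]=\sum_{u,e}\mathbf H_{i,u}[\mathbf M^{b-1}]_{u,e}\mathbf E_{e,k}.$$

This proves (8), since $\mathbf{HM}^{b-1}\mathbf E$ is the top block of $\mathbf Q^b\mathbf F$.

Step 2 reaches $k$ with probability $[\mathbf W_a]_{q,k}$. Thus $\mathbb E[X_i\mid a,b]=[\mathbf W_a\mathbf W_b^\top]_{q,i}$. Step 1 draws $(a,b)$ with exactly the coefficients of the truncated series, so $\mathbb E[X_i]=\hat r_i$. Convergence follows from the strong law of large numbers.

Put $K=1$ for PP, so that $0\le X_i\le K$ in every case. If $\hat r_i=0$, all scores vanish almost surely and the bounds are trivial. Otherwise, apply (7) to the scores divided by $K$, with $\mu=\pi\hat r_i/K$ and $\lambda=\pi\epsilon/K$. Then use $\hat r_i\le r_i$, which is an equality for PP. □

### 6.3 A sampler with smaller weights

The proof uses only two properties of step 3, namely (8) and $0\le\delta\le K$. This suggests a variant of the second-order sampler. Use $\mathbf T=\mathbf M$ and $y_0=\mathbf H^\top\mathbf 1$. For $b\ge1$, put $\delta=\sum_ey_{b-1}(e)$, summed over the in-edges of $k$, and abandon the trial if $\delta=0$. Choose an in-edge $e$ with probability $y_{b-1}(e)/\delta$ and walk backward from it at level $b-1$. Return the source node of the last edge, with weight $\delta$.

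**Corollary 1** *With this variant, Theorem 2 holds for the second-order SR and SS with $K=n$ in place of $\kappa m$.*

*Proof* We have $\delta\le\mathbf 1^\top y_0\le n$. For an out-edge $u$ of $i$, we have $y_0(u)=\mathbf H_{i,u}$. Lemma 3 therefore gives the same double sum as in the proof of Theorem 2, so (8) holds. □

## 7 Conclusions

When nodes and edges are states of one chain, the second-order systems of Wu et al. are blocks of first-order equations. Their path expansions, unique solvability, and degeneration follow from the geometric series and block multiplication. The Monte Carlo guarantees follow from time reversal and the range of the sample weights. The same argument gives a modified second-order sampler whose tail bounds match the first-order ones. We have not evaluated that sampler experimentally.
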